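# Robust Mixed 0-1 Knapsack Sets and Pinned Polymatroid Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a robust knapsack constraint with an unrestricted slack variable. Joung and Park (2021) described its convex hull when all variables with uncertain coefficients are binary and the budget $\Gamma$ is an integer. We describe the hull in the original variables when binary variables and continuous variables in $[0,1]$ share the uncertainty set. The budget may be any nonnegative real number. More generally, the protection term may be any ordered weighted sum with nonnegative, nonincreasing weights. Besides the bounds, the description has one explicit inequality for each permutation of the $k$ binary and continuous variables, and each such inequality defines a facet. A most violated one is found in $O(k\log k+kK)$ time, where $K$ is the number of positive weights, at most $\lceil\Gamma\rceil$ in the budgeted case. For a single real budget, we also describe the hull for bounded nonnegative variables controlled by indicators, and we separate over it by minimum-cost flow.

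**Keywords:** robust optimization • submodular function • convex hull • facets

## 1. Introduction

The coefficients of an optimization model are seldom known exactly. Robust optimization responds by requiring feasibility for all coefficients in a given uncertainty set. Soyster (1973) let all coefficients take their worst values together, which is often too cautious. The ellipsoids of Ben-Tal and Nemirovski (1999) reduce this caution at the price of nonlinearity. Bertsimas and Sim (2004) instead limited the total scaled deviation by a budget $\Gamma$. Their robust counterpart is linear, but its relaxation can be weak when some variables are binary.

This weakness has prompted polyhedral studies of a single robust row. Let $N$ index the binary variables and $M$ the continuous ones, and put $E=N\cup M$ and $X=\{0,1\}^N\times[0,1]^M$. With nominal coefficients $a_i$ and deviations $d_i$, the row defines the set

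$$
Q_\Gamma=\Big\{(x,y)\in X\times\mathbb R \;\Big|\; a^Tx+\max_{\|\rho\|_\infty\le1,\ \|\rho\|_1\le\Gamma}\ \sum_{i\in E}\rho_id_ix_i\le b+y\Big\}. \tag{1}
$$

For $M=\emptyset$ and integer $\Gamma$, Joung and Park (2021, Proposition 6) proved that extended polymatroid inequalities and bounds describe $conv(Q_\Gamma)$. For $M\ne\emptyset$, they derived valid inequalities by splitting the budget between $N$ and $M$. Those inequalities do not give the hull (Example 2). Earlier, Atamtürk (2006) had described the binary hull in a space that includes dual variables, and had extended his formulation to uncertain continuous coefficients. Joung et al. (2023) showed that, for the robust 0-1 knapsack problem, the polymatroid formulation and two strong extended formulations give the same bound. Büsing et al. (2023) developed strong formulations and a branch-and-bound method for robust binary problems.

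The binary hull rests on the submodularity of the protection term (Kutschka 2013) and on the theory of Edmonds (1970) and Lovász (1983). That theory has been extended in several directions. Atamtürk and Jeon (2019) lifted polymatroid inequalities to mean-risk sets with indicators. Han and Gómez (2025) reduced convex submodular minimization with indicators to set function minimization. Yu and Küçükyavuz (2025) convexified mixed-integer sets with $L^\natural$-convex structure, and Qian et al. (2026) treated concave functions of a linear form under generalized upper bound constraints. To our knowledge, the facets of (1) in the original variables have not been determined for the mixed case.

We determine them here. Our main result, Proposition 5, describes the hull for arbitrary $N$ and $M$, for every real $\Gamma\ge0$, and for all ordered weighted protection terms with nonnegative, nonincreasing weights. It also covers several rows at once, provided that they share the deviations and have separate unrestricted slacks. For a single budget, separation has the same order of running time as the binary algorithm of Joung and Park. A second result, Proposition 7, describes the hull for a single real budget when $l_iz_i\le x_i\le u_iz_i$, with binary $z_i$ and $0\le l_i\le u_i<\infty$.

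For a single budget, one can obtain a polynomial-size extended formulation by combining the threshold argument of Bertsimas and Sim (2003) with disjunctive programming (Balas 1998). We therefore do not claim polynomial separability itself as new. Our contributions are the explicit descriptions, the list of facets, the joint hull for different budgets, and the combinatorial separation algorithms.

Section 2 introduces the model and recalls the facts about submodularity that we use. Section 3 develops the inequalities, their separation, and the main result. Section 4 treats indicator variables, and Section 5 discusses the limits of the results.

## 2. Preliminaries

### 2.1. The Robust Mixed 0-1 Knapsack Set

Let $E=\{1,\dots,k\}$ and $n=|N|$. The data $a\in\mathbb R^E$ and $b\in\mathbb R$ are arbitrary. An item with $d_i=0$ contributes only its bounds and the term $a_ix_i$, so we assume that

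$$0=d_0<d_1\le\dots\le d_k .$$

We write $d\circ x$ for the componentwise product, $\chi^S$ for the incidence vector of $S$, and $t_{[r]}$ for the $r$th largest entry of $t$. For $\theta\ge0$, let $A_\theta=\{i\in E\mid d_i>\theta\}$.

Given weights $w_1\ge\dots\ge w_k\ge0$, put $W(r)=w_1+\dots+w_r$ and $W(0)=0$. The ordered weighted sum (Yager 1988) of $t\in\mathbb R^E_+$ is

$$
g_w(t)=\sum_{r=1}^k w_rt_{[r]}=\int_0^\infty W\big(|\{i\mid t_i>\theta\}|\big)\,d\theta. \tag{2}
$$

The two expressions agree because at least $r$ entries exceed $\theta$ exactly when $\theta<t_{[r]}$. We study

$$
Q_w=\{(x,y)\in X\times\mathbb R\mid a^Tx+g_w(d\circ x)\le b+y\}.
$$

This is the robust row with coefficients $a_i+\rho_id_i$ when, for every $r$, any $r$ of the numbers $|\rho_i|$ sum to at most $W(r)$. The choice $W(r)=\min\{r,\Gamma\}$ gives (1), and we then write $g_\Gamma$ for $g_w$. Note that $g_\Gamma$ is nondecreasing in each coordinate, with slope at most one.

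### 2.2. Submodularity

A function $f:2^E\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. Suppose also that $f(\emptyset)=0$. The *greedy vector* of an ordering of $E$ assigns to item $i$ the value $f(S\cup\{i\})-f(S)$, where $S$ is the set of its predecessors. We use the following facts (Edmonds 1970, Lovász 1983).

- Every greedy vector $\pi$ satisfies $\sum_{i\in S}\pi_i\le f(S)$ for all $S$.
- For $z\in[0,1]^E$, an ordering by nonincreasing $z_i$ maximizes $\pi^Tz$ over the greedy vectors. The maximum equals $\int_0^1 f(\{i\mid z_i>s\})\,ds$.

Because $W$ is concave, (2) shows that $S\mapsto g_w(\delta\circ\chi^S)$ is submodular for every $\delta\ge0$. Hence the case $M=\emptyset$ follows from Edmonds's theory for every $w$.

The difficulty lies in the continuous variables, for which greedy vectors need not give valid inequalities. For example, $x_1+x_2\le\max\{x_1,2x_2\}$ holds on $\{0,1\}^2$ but fails at $(1,1/2)$.

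## 3. Pinned Polymatroid Inequalities

### 3.1. The Inequalities, Their Separation, and the Convex Hull

In (2), the items that exceed a level $\theta$ receive distinct weights. A binary item may receive different weights at different levels, because it contributes all of $[0,d_i)$ or nothing. A continuous item may stop at any level, so we pin it to one weight.

**Definition 1.** Let $p:E\to\{1,\dots,k\}$ be a permutation. For $\theta\ge0$, define an injection $p_\theta:A_\theta\to\{1,\dots,k\}$ as follows.

- Each $j\in M\cap A_\theta$ keeps its position: $p_\theta(j)=p(j)$.
- The items of $N\cap A_\theta$, in increasing order of $p$, take the smallest remaining positions.

The *pinned polymatroid inequality* of $p$ is

$$
\sum_{i\in E}(a_i+\pi_i^p)\,x_i\le b+y,\qquad\text{where }\ \pi_i^p=\int_0^{d_i}w_{p_\theta(i)}\,d\theta. \tag{3}
$$

In particular, $\pi_j^p=w_{p(j)}d_j$ for $j\in M$. If $M=\emptyset$, then $\pi^p$ is the greedy vector of $S\mapsto g_w(d\circ\chi^S)$.

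**Proposition 1.** *Inequality (3) is valid for $Q_w$.*

**Proof.** Let $x\in X$ and $t=d\circ x$. The items with $t_i>\theta$ lie in $A_\theta$ and have distinct positions under $p_\theta$. Thus (2) gives

$$
g_w(t)\ge\int_0^\infty\sum_{i:\,t_i>\theta}w_{p_\theta(i)}\,d\theta=\sum_{i\in E}\int_0^{t_i}w_{p_\theta(i)}\,d\theta=\sum_{i\in E}\pi_i^px_i .
$$

The last equality holds for $i\in N$ because $t_i\in\{0,d_i\}$, and for $i\in M$ because the integrand is constant. □

In the binary case, the best permutation is found by sorting the fractional point. In the mixed case, we find it by sweeping through the levels. The sweep does not use $w$.

**Algorithm 1** (Choice of a Permutation for $x^*\in[0,1]^E$)

1. Fix an order of $N$ in which $x_i^*$ is nonincreasing. Start with a list of $n$ unlabeled entries of value $0$.
2. For $h=1,\dots,k$, perform two steps.
   - (a) For $r=1,\dots,|N\cap\{h,\dots,k\}|$, add $(d_h-d_{h-1})x_i^*$ to the $r$th entry, where $i$ is the $r$th item of $N\cap\{h,\dots,k\}$ in the fixed order.
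   - (b) If $h\in M$, insert an entry with label $h$ and value $d_hx_h^*$, keeping the values nonincreasing.
3. For $j\in M$, let $p(j)$ be the final position of label $j$. Assign the unlabeled positions, from first to last, to the items of $N$ in the fixed order.

Step (a) adds a nonnegative, nonincreasing sequence to the front of the list. The list therefore stays sorted, and its entries never change their relative order.

**Example 1.** Let $d=(2,3,5,8)$, $M=\{1,3\}$, $N=\{2,4\}$, and $x^*=(1,0.6,0.2,0.3)$. With labels shown in brackets, the lists after the four rounds are:

1. $(2^{[1]},\ 1.2,\ 0.6)$.
2. $(2.6^{[1]},\ 1.5,\ 0.6)$.
3. $(3.2^{[1]},\ 1.5,\ 1^{[3]},\ 0.6)$.
4. $(4.1^{[1]},\ 1.5,\ 1^{[3]},\ 0.6)$.

Thus $p$ is the identity, and

$$\pi^p=(2w_1,\ \ w_1+2w_2,\ \ 5w_3,\ \ 5w_1+w_2+2w_4).$$

For $\Gamma=2$ this is $(2,3,0,6)$, and for $\Gamma=1.5$ it is $(2,2,0,5.5)$. In general, $(\pi^p)^Tx^*=4.1w_1+1.5w_2+w_3+0.6w_4$, whose coefficients are the final values of the list.

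The next proposition is the central step. It shows that the final list gives the value of an inequality and also a decomposition of $x^*$ that attains this value.

**Proposition 2.** *Let $p$ be the output of Algorithm 1, and let $v_1\ge\dots\ge v_k$ be the final values.*

*(i) For every $w$, we have $(\pi^p)^Tx^*=\sum_r w_rv_r$.*

*(ii) There is a random vector $\xi\in X$, taking at most $n+1$ values and not depending on $w$, such that $\mathbb E\xi=x^*$ and $\mathbb E(d\circ\xi)_{[r]}=v_r$ for all $r$.*

**Proof.** (i) Consider a round $h$ with $d_{h-1}<d_h$, and let $\theta\in[d_{h-1},d_h)$. Then $A_\theta=\{h,\dots,k\}$. During step (a), the entries not yet inserted are those labeled by $M\cap A_\theta$. Hence the $r$th entry present ends in the $r$th smallest position outside $p(M\cap A_\theta)$. This position is $p_\theta(i)$, where $i$ is the $r$th item of $N\cap A_\theta$.

Step (a) therefore contributes

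$$(d_h-d_{h-1})\sum_{i\in N\cap A_\theta}w_{p_\theta(i)}x_i^*$$

to $\sum_rw_rv_r$. For $h\in M$, step (b) contributes $w_{p(h)}d_hx_h^*$. Summing over $h$ proves (i).

(ii) For the binary items we use Lovász's level-set construction. Take $s$ uniform on $[0,1)$, and for $i\in N$ let $\xi_i=1$ if $s<x_i^*$ and $\xi_i=0$ otherwise. We define the continuous coordinates one at a time, as functions of the binary coordinates.

Let $Y^h$ be the nonincreasing arrangement of the numbers

$$
\min\{d_i,d_h\}\,\xi_i\quad(i\in N),\qquad d_j\xi_j\quad(j\in M,\ j\le h).
$$

Its entries lie in $[0,d_h]$. We prove by induction that the list of values after round $h$ equals $\mathbb EY^h$. This holds for $h=0$.

In round $h$, first replace $d_{h-1}$ by $d_h$ in the minima, and call the resulting arrangement $Z$. Only the items $i\in N$ with $i\ge h$ and $\xi_i=1$ are affected. Let $C$ be their number. Their values rise from $d_{h-1}$, the largest possible value in $Y^{h-1}$, to $d_h$. So $Z$ arises from $Y^{h-1}$ by adding $d_h-d_{h-1}$ to the first $C$ entries.

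If $i$ is the $r$th item of $N\cap\{h,\dots,k\}$, then $\Pr(C\ge r)=x_i^*$. If there is no $r$th item, this probability is zero. Thus $\mathbb EZ$ is the list after step (a). When $h\in N$, we have $Y^h=Z$, and the round is complete.

Now let $h\in M$. Suppose that $Z$ has $q$ entries, and put $Z_0=d_h$ and $Z_{q+1}=0$. If step (b) inserts at position $r$, then

$$\mathbb EZ_{r-1}\ge d_hx_h^*\ge\mathbb EZ_r .$$

Choose a constant $\beta\in[0,1]$ with $d_hx_h^*=\beta\,\mathbb EZ_{r-1}+(1-\beta)\,\mathbb EZ_r$, and define $\xi_h$ by

$$d_h\xi_h=\beta Z_{r-1}+(1-\beta)Z_r .$$

Then $\xi_h\in[0,1]$ and $\mathbb E\xi_h=x_h^*$. In every outcome, $Z_{r-1}\ge d_h\xi_h\ge Z_r$. Consequently, $Y^h$ is always $Z$ with $d_h\xi_h$ inserted at position $r$, and $\mathbb EY^h$ is the list after step (b).

Finally, $Y^k$ is the arrangement of $d\circ\xi$. The vector $\xi$ is determined by its binary part, which takes at most $n+1$ values. □

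The two parts together give $\mathbb E\,g_w(d\circ\xi)=(\pi^p)^Tx^*$. Therefore

$$
\big(x^*,\ (a+\pi^p)^Tx^*-b\big)=\mathbb E\big(\xi,\ a^T\xi+g_w(d\circ\xi)-b\big)\in conv(Q_w). \tag{4}
$$

**Proposition 3.** *The output of Algorithm 1 maximizes $(\pi^p)^Tx^*$ over all permutations. If $K$ weights are positive, its vector $\pi^p$ can be computed in $O(k\log k+kK)$ arithmetic operations.*

**Proof.** By Proposition 1, the point in (4) satisfies (3) for every permutation $p'$. This gives $(\pi^{p'})^Tx^*\le(\pi^p)^Tx^*$.

The vector $\pi^p$ depends only on the order of $N$ and on the labels in positions $1,\dots,K$. An entry never moves toward the front, so it suffices to maintain the first $K$ entries. After sorting, store $N$ in a doubly linked list, and delete item $h$ at the end of round $h$ if it is binary. Each round then takes $O(K+1)$ operations. A second sweep computes $\pi^p$ at the same cost, by assigning the free positions among the first $K$ to the first remaining binary items. □

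**Proposition 4.** *For every permutation $p$, inequality (3) defines a facet of $conv(Q_w)$. If $w_1>\dots>w_k$, these $k!$ facets are distinct.*

**Proof.** We construct an open set of inputs on which Algorithm 1 returns $p$. Choose $x_i^*\in(0,1)$ for $i\in N$, strictly decreasing as $p(i)$ increases. We choose each continuous coordinate when the algorithm first needs it.

After step (a) of round 1, the values are strictly decreasing and lie in $(0,d_1)$. Step (a) of any later round $h$ preserves strictness and leaves the values in $(0,d_h)$. At step (b), the values divide $(0,d_h)$ into nonempty open gaps, one for each insertion position. Identify the $r$th unlabeled entry with the $r$th item of $N$, and choose $d_hx_h^*$ inside the gap prescribed by $p$. Strictness is again preserved, and the output is $p$.

All comparisons are strict, so the output is $p$ throughout a neighborhood of $x^*$ in $(0,1)^E$. By (4), the face defined by (3) projects onto a set containing this neighborhood. Its dimension is therefore $k$, whereas $conv(Q_w)$ has dimension $k+1$.

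Suppose now that the weights are distinct. Then $\pi^p$ determines $p$ on $M$. Let $p'\ne p$ agree with $p$ on $M$. At each level, the two permutations distribute the same positions among the binary items. By the rearrangement inequality, $p$ contributes at least as much as $p'$ at the point $x^*$ above. It contributes strictly more at the levels $\theta<d_1$. Hence $\pi^p\ne\pi^{p'}$. □

We can now state the main result.

**Proposition 5.** *For every partition $E=N\cup M$ and all weights $w_1\ge\dots\ge w_k\ge0$,*

$$
conv(Q_w)=\big\{(x,y)\in[0,1]^E\times\mathbb R\ \big|\ (a+\pi^p)^Tx\le b+y\ \text{ for all permutations }p\big\}.
$$

*More generally, consider finitely many rows with the same $x$ and $d$, each with its own $a$, $b$, $w$, and unrestricted slack. Their joint convex hull is described by $\mathbf 0\le x\le\mathbf 1$ and the inequalities (3) of the individual rows.*

**Proof.** Proposition 1 gives one inclusion. Let $(x^*,y^*)$ satisfy the linear system, and run Algorithm 1 on $x^*$. Then $y^*\ge(a+\pi^p)^Tx^*-b$. The point in (4) belongs to $conv(Q_w)$, and this set is closed under increasing $y$. Thus $(x^*,y^*)\in conv(Q_w)$.

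Neither $p$ nor $\xi$ depends on $a$, $b$, or $w$. The same random vector therefore gives (4) for all rows simultaneously, which proves the second statement. □

For $M=\emptyset$, the second statement is a case of the known joint hull of submodular epigraphs (see Baumann et al. 2013, Kılınç-Karzan et al. 2022). With continuous variables, it relies on the fact that one choice of $\xi$ is optimal for all budgets.

### 3.2. The Inequalities for an Integer Budget

For an integer budget, the facets have a simpler form. Let $f(S)=g_\Gamma(d\circ\chi^S)$ be the sum of the $\Gamma$ largest deviations in $S$.

**Proposition 6.** *Let $\Gamma\in\{0,\dots,k\}$. Apart from the bounds, the facets of $conv(Q_\Gamma)$ are exactly those defined by*

$$
a^Tx+\sum_{j\in R}d_jx_j+\sum_{i\in N}\pi_ix_i\le b+y, \tag{5}
$$

*where $R\subseteq M$, $\Gamma-n\le|R|\le\Gamma$, and $\pi$ is a greedy vector of the function $S\mapsto f(S\cup R)-f(R)$ on $N$.*

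**Proof.** Given $p$, put $R=\{j\in M\mid p(j)\le\Gamma\}$. As $p$ varies, we obtain exactly the sets $R$ of the stated sizes, each with every order of $N$. A continuous item has $\pi^p_j=d_j$ if $j\in R$, and $\pi_j^p=0$ otherwise.

At level $\theta$, the binary items of weight one are the first $\Gamma-|R\cap A_\theta|$ items of $N\cap A_\theta$, or all of them if there are fewer. For each initial segment $S$ of the order of $N$, it follows that

$$
\sum_{i\in S}\pi_i^p=\int_0^\infty\min\{|S\cap A_\theta|,\ \Gamma-|R\cap A_\theta|\}\,d\theta=f(S\cup R)-f(R).
$$

Thus (3) becomes (5), and Propositions 4 and 5 apply. □

Taking $M=\emptyset$ recovers Propositions 5 and 6 of Joung and Park (2021). Their mixed inequalities (26) use, for a given $R$, a greedy vector on $N$ with a budget of at most $\Gamma-|R|$ at every level. Inequality (5) uses the budget $\Gamma-|R\cap A_\theta|$, so each continuous item returns its unit of budget above its own deviation. For the same $R$ and order, the coefficients of (5) are therefore at least as large.

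**Example 2.** Let $a=0$ and $b=0$. At the point of Example 1 with $\Gamma=2$, the budget-splitting inequalities give $y\ge5.3$, whereas the hull requires $y\ge5.6$.

The ratio can approach two. Let $\Gamma=1$, $M=\{1\}$, $N=\{2\}$, and $d=(1,D)$ with $D>1$. Budget splitting gives $x_1\le y$ and $Dx_2\le y$, and both hold at $x=(1,1/D)$, $y=1$. The facet $x_1+(D-1)x_2\le y$ requires $y\ge2-1/D$ at this $x$.

## 4. Variables with Indicators

We now fix one real budget $\Gamma\in[0,k]$ and allow more general variables. Write $\Gamma=\kappa+\alpha$, with $\kappa$ an integer and $0\le\alpha<1$. Given $0\le l_i\le u_i<\infty$, let

$$
P=\{(x,z)\in\mathbb R^E\times[0,1]^E\mid l_iz_i\le x_i\le u_iz_i\ \ \forall i\in E\}.
$$

The definition of $P$ may also include any constraints of the forms $z_i\le z_j$, $z_i=0$, and $z_i=1$. We consider

$$
F_\Gamma=\{(x,z,y)\in P\times\mathbb R\mid z\in\{0,1\}^E,\ a^Tx+g_\Gamma(d\circ x)\le b+y\}.
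$$

This model includes binary variables ($l_i=u_i=1$), continuous variables with nonnegative bounds ($z_i=1$), fixed-charge variables ($l_i=0$), and semicontinuous variables. Several items may share an indicator, so uncertain setup coefficients are also covered.

### 4.1. The Convex Hull

Put $L_i=d_il_i$ and $D_i=d_iu_i$. For $R\subseteq E$, let $\delta_i^R=D_i$ if $i\in R$, and $\delta_i^R=L_i$ otherwise.

**Definition 2.** For an integer $\gamma\ge0$, let $\mathcal L_\gamma$ be the family of linear forms

$$
\ell(x,z)=\pi^Tz-\sum_{i\in R}(D_iz_i-d_ix_i),
$$

where $R\subseteq E$ and $\pi$ is a greedy vector of $S\mapsto g_\gamma(\delta^R\circ\chi^S)$.

Penalizing the slack of variable upper bounds in this way is similar in spirit to the lifting of Atamtürk and Jeon (2019). Here the resulting family is complete.

**Proposition 7.** *The set $conv(F_\Gamma)$ is described by $(x,z)\in P$ and*

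$$
a^Tx+(1-\alpha)\,\ell(x,z)+\alpha\,\ell'(x,z)\le b+y\qquad\forall\,\ell\in\mathcal L_\kappa,\ \ell'\in\mathcal L_{\kappa+1}. \tag{6}
$$

**Proof.** Write $t=d\circ x$ throughout.

*Validity.* Let $(x,z)\in P$ with $z$ binary. We have $\delta_i^Rz_i\le t_i$ for $i\notin R$, and $\delta_i^Rz_i-t_i=D_iz_i-t_i\ge0$ for $i\in R$. Since $g_\gamma$ has coordinate slopes in $[0,1]$,

$$
\pi^Tz\le g_\gamma(\delta^R\circ z)\le g_\gamma(t)+\sum_{i\in R}(D_iz_i-t_i).
$$

Thus $\ell(x,z)\le g_\gamma(t)$ for $\ell\in\mathcal L_\gamma$. Validity follows from $g_\Gamma=(1-\alpha)g_\kappa+\alpha g_{\kappa+1}$.

*Reduction to a linear program.* Fix $(x,z)\in P$, and let $\varphi_\gamma=\max_{\ell\in\mathcal L_\gamma}\ell(x,z)$. For $s\in[0,1)$, put $S_s=\{i\mid z_i>s\}$. The vectors $\chi^{S_s}$ satisfy all constraints imposed on the indicators, and their average is $z$. Let $B_s$ be the box of vectors $\tau$ with $L_i\le\tau_i\le D_i$ for $i\in S_s$ and $\tau_i=0$ otherwise. Define

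$$
\eta=\min\Big\{\int_0^1g_\Gamma(\tau(s))\,ds\ \Big|\ \tau(s)\in B_s,\ \int_0^1\tau(s)\,ds=t\Big\},
$$

where $\tau(s)$ is constant on each of the finitely many intervals on which $S_s$ is constant. This is a bounded linear program. It is feasible, as we may take $\tau_i(s)=t_i/z_i$ for $i\in S_s$.

An optimal solution expresses $(x,z,a^Tx+\eta-b)$ as a convex combination of points of $F_\Gamma$. It therefore suffices to prove

$$
\eta\le(1-\alpha)\varphi_\kappa+\alpha\varphi_{\kappa+1}. \tag{7}
$$

*The dual problem.* By linear programming duality, $\eta=\max_\lambda H(\lambda)$, where

$$
H(\lambda)=\lambda^Tt+\int_0^1\min_{\tau\in B_s}\{g_\Gamma(\tau)-\lambda^T\tau\}\,ds .
$$

For $\lambda_i\ge1$, the inner minimum has a solution with $\tau_i$ at its upper bound. On this range, $H$ depends on $\lambda_i$ only through the nonincreasing term $\lambda_i(t_i-D_iz_i)$. Similarly, for $\lambda_i\le0$ it depends on $\lambda_i$ only through the nondecreasing term $\lambda_i(t_i-L_iz_i)$. Hence $H$ has a maximizer $\lambda^*\in[0,1]^E$.

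For $\lambda\in[0,1]^E$, $\theta\ge0$, and $s\in[0,1)$, define

$$
c_i(\theta,s)=\begin{cases}1,& s<z_i,\ \theta<L_i,\\ \lambda_i,& s<z_i,\ L_i\le\theta<D_i,\\ 0,&\text{otherwise,}\end{cases}
\qquad c=\sum_{i\in E}c_i .
$$

Each $c_i$ is nonincreasing in both arguments.

Every nonnegative, nonincreasing step function $e$ with bounded support satisfies

$$
\int_0^\infty\min\{\Gamma,e(\theta)\}\,d\theta=\min_{\theta\ge0}\Big\{\Gamma\theta+\int_\theta^\infty e\Big\}, \tag{8}
$$

with the minimum attained where $e$ first becomes at most $\Gamma$. In particular, $g_\Gamma(\tau)=\min_{\theta\ge0}\{\Gamma\theta+\sum_i(\tau_i-\theta)^+\}$. For fixed $\theta$ and $i\in S_s$, taking the point of $[L_i,D_i]$ nearest to $\theta$ gives

$$
\min_{L_i\le\tau_i\le D_i}\{(\tau_i-\theta)^+-\lambda_i\tau_i\}=(1-\lambda_i)(L_i-\theta)^++\lambda_i(D_i-\theta)^+-\lambda_iD_i .
$$

The first two terms on the right sum to $\int_\theta^\infty c_i(\theta',s)\,d\theta'$. Applying (8) to $c(\cdot,s)$, we obtain $H(\lambda)=\Psi(\lambda,\Gamma)$, where

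$$
\Psi(\lambda,\gamma)=\int_0^1\!\!\int_0^\infty\min\{\gamma,c(\theta,s)\}\,d\theta\,ds-\sum_{i\in E}\lambda_i(D_iz_i-t_i). \tag{9}
$$

If $\lambda=\chi^R$ and $\gamma$ is an integer, the inner integral equals $g_\gamma(\delta^R\circ\chi^{S_s})$. By Section 2.2, $\Psi(\chi^R,\gamma)$ is then the largest value at $(x,z)$ of a form in $\mathcal L_\gamma$ with set $R$. Thus

$$
\varphi_\gamma=\max_{R\subseteq E}\Psi(\chi^R,\gamma). \tag{10}
$$

*Integrality.* Regard each equation $c(\theta,s)=\gamma$ as a hyperplane in the variables $(\lambda,\gamma)$. There are finitely many such hyperplanes. They divide $[0,1]^E\times[\kappa,\kappa+1]$ into polytopes, on each of which $\Psi$ is affine. We claim that all vertices of these polytopes are integral.

Fix a vertex $(\lambda,\gamma)$, and let $J=\{i\mid 0<\lambda_i<1\}$. Call $(\theta,s)$ *tight* if $c(\theta,s)=\gamma$ at this vertex. After the coordinates outside $J$ are substituted, the equation of a tight point reads

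$$
\sum_{i\in J(\theta,s)}\lambda_i-\gamma=\text{an integer},\qquad J(\theta,s)=\{i\in J\mid L_i\le\theta<D_i,\ s<z_i\}. \tag{11}
$$

Tight points with the same set $J(\theta,s)$ give the same equation, because the vertex satisfies both. Keep one tight point for each such set.

Suppose that two tight points are comparable componentwise. Every $c_i$ is monotone, and the two sums are equal, so every $c_i$ takes the same value at both points. Their sets then coincide, because $i\in J(\theta,s)$ exactly when $0<c_i(\theta,s)<1$. The points that we kept are therefore pairwise incomparable, and they can be ordered with $\theta$ increasing and $s$ decreasing.

In this order, the conditions $L_i\le\theta<D_i$ and $s<z_i$ select consecutive rows of (11). The column of $\gamma$ is constantly $-1$. Up to the sign of that column, the system has an interval matrix, which is totally unimodular (Schrijver 2003). Adding a tight bound on $\gamma$, if there is one, preserves total unimodularity. The vertex is the unique solution of the resulting system, whose right-hand side is integral. This proves the claim.

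Finally, write $(\lambda^*,\Gamma)$ as a convex combination of the vertices of a polytope that contains it. The vertices with $\gamma=\kappa+1$ have total weight $\alpha$. Since $\Psi$ is affine on this polytope, (10) gives (7). □

**Example 3.** Let $d=(2,3)$, $l=0$, $u=\mathbf 1$, $\Gamma=1$, $a=0$, and $b=0$. The hull is given by $0\le x_i\le z_i\le1$ and

$$
y\ge2x_1,\qquad y\ge3x_2,\qquad y\ge2x_1+3x_2-2z_1,\qquad y\ge2x_1+3x_2-2z_2 .
$$

The last two inequalities come from the two orderings with $R=\{1,2\}$.

### 4.2. A Polynomial-Time Separation Algorithm

Separation of (6) amounts to solving (10) for $\gamma=\kappa$ and $\gamma=\kappa+1$. We use a network that adapts the path structure of Atamtürk's (2006) formulation.

**Proposition 8.** *Given $(x,z)\in P$ and $y$, a most violated inequality (6) can be found in $O((\Gamma+1)k^2)$ arithmetic operations.*

**Proof.** Create a node for each distinct value among $0$, the $L_i$, and the $D_i$. Join consecutive values by uncapacitated arcs of gain zero.

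Each item $i$ has a lower segment $[0,L_i)$ and an upper segment $[L_i,D_i)$. For each nonempty segment, with right endpoint $\sigma$, add a node and the following arcs.

- From each value node $\theta$ in the segment, add an entering arc of gain $(\sigma-\theta)z_i$.
- Add one leaving arc of capacity one to the value node $\sigma$. Its gain is $0$ for a lower segment and $-(D_iz_i-t_i)$ for an upper segment.

We show that $\varphi_\gamma$ is the maximum gain of an integral flow of value $\gamma$ from the smallest value node to the largest. By exchanging the integrals in (9), we have

$$
\Psi(\chi^R,\gamma)=\int_0^\infty\max\Big\{\sum_{i\in T}z_i\ \Big|\ |T|\le\gamma,\ \delta_i^R>\theta\ \ \forall i\in T\Big\}\,d\theta-\sum_{i\in R}(D_iz_i-t_i).
$$

Given a flow, let $R$ contain the items whose upper segments it uses. At level $\theta$, its $\gamma$ paths use at most $\gamma$ items. These items are distinct and satisfy $\delta_i^R>\theta$. The gain is thus at most $\Psi(\chi^R,\gamma)$.

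Conversely, fix $R$ and an ordering by nonincreasing $z_i$. At level $\theta$, select the first $\gamma$ items with $\delta_i^R>\theta$, or all of them if there are fewer. As $\theta$ grows, the rank of a remaining item can only improve. Item $i$ is therefore selected on a possibly empty interval that starts at a value node and ends at $\delta_i^R$.

Split this interval at $L_i$, and send one unit through the segment node of each nonempty part. Use the zero-gain arcs to bring the total at every level to $\gamma$. The result is a flow. It pays the nonnegative charges $D_iz_i-t_i$ only for items of $R$, so its gain is at least $\Psi(\chi^R,\gamma)$.

An optimal flow therefore yields an optimal $R$, and sorting $z$ yields the greedy vector. The network is acyclic, with $O(k)$ nodes and $O(k^2)$ arcs. The successive shortest path method finds optimal flows of values $\kappa$ and $\kappa+1$ in at most $\kappa+1$ augmentations, each taking $O(k^2)$ operations. □

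## 5. Conclusion

Pinned polymatroid inequalities give all nonbound facets of the robust mixed 0-1 knapsack set with an unrestricted slack. One sweep separates them and constructs a decomposition that is optimal for all budgets at once. For a single real budget, a related family describes the hull for bounded nonnegative variables with indicators. We have not combined indicators with general ordered weights, and we do not claim that every inequality (6) defines a facet. We also report no computational experiments.

The remaining restrictions matter. If $y$ is fixed or required to be nonnegative, our inequalities stay valid, but optimization over the set includes the NP-hard 0-1 knapsack problem. General integer variables require inequalities of another form. For example, consider $y\ge\max\{2x_1,3x_2\}$ with $x_1\in\{0,1,2\}$ and $x_2\in[0,1]$. At $x=(3/2,1)$, the hull requires $y\ge7/2$. Because the point $x=(1,2/3)$, $y=2$ is feasible, no valid inequality $\pi^Tx\le y$ gives more than $y\ge3$ there.
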